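# Minimax Optimal Maximum A Posteriori Inference with Soft Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Shorvon, Mallmann-Trenn and Watson (2026) compute maximum a posteriori (MAP) assignments by sampling from a tractable model. With $n$ binary variables and min-entropy $h$, the worst-case regret of their purely random solver stays near $d=n-h$ bits until the budget approaches $2^h$. We determine how far this can be improved by evaluating the same models differently. With $m\ge 5n$ evaluations under soft evidence, the minimax regret is
$$\min\{d,\ (h-\log_2 m)_+\}\pm O(\log n).$$
The upper bound comes from evaluating the model at random complex phases. In polynomial time, it yields an assignment whose probability is at least the square of the maximum. The lower bound holds for arbitrary adaptive linear queries, and shows that the exponent two is optimal. We also construct distributions on which exact marginals cannot replace soft evidence. When $\log n\ll h\ll n$, every search based on marginals has regret $\Omega(n)$, even after $2^{0.99h}$ queries. Randomization and high numerical precision are likewise necessary.

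## 1 Introduction

If we cannot afford to find the mode of a distribution, how close can we get? The question arises whenever a probabilistic model is asked to complete a long record or a large part of an image. In such tasks the most likely completion can itself be very unlikely. Tractable models make it easy to score a candidate, but finding the *maximum a posteriori* (MAP) assignment remains NP-hard, even approximately (Conaty et al., 2017; Ohsaka, 2022).

Shorvon et al. (2026) treat this problem as best arm identification. Their *probably approximately correct* (PAC) solvers draw candidates from the model and score them with an oracle. If the mode has probability $p^*=2^{-h}$, then $O(2^h\log\delta^{-1})$ draws suffice for a certificate. After $m$ draws, their purely random solver has worst-case regret $d\exp(-\Theta(mp^*))$, where $d=n-h$, and they show that this is minimax optimal among purely random policies. A regret of $d$ bits corresponds to an assignment of probability $2^{-n}$. The guarantee is therefore trivial when $m\ll2^h$. They suggest Markov chain and tree search methods as possible extensions.

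We ask what is achievable by *any* method that treats a tractable model as a black box. Such models can do more than sample and score. They also compute expectations of products of single-variable weights, an operation known as inference with *soft* or *virtual evidence* (Pearl, 1988). It turns out that $n+1$ such evaluations bring regret down to $h$, however large $n$ is. Each doubling of the budget then buys one further bit, and no black-box method does better.

We make four contributions.

1. We introduce *phase descent* and use it to determine the minimax regret at every budget $m\ge5n$, up to $O(\log n)$ bits.
2. We determine the fixed-confidence complexity up to polynomial factors, and obtain the two-sided certificate $\hat p\le p^*\le\sqrt{\hat p}$ in polynomial time.
3. We prove that ordinary marginals and conditional samplers leave regret linear in $n$. This covers beam search and Monte Carlo tree search in any variable order.
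4. We show that the improvement disappears without randomization or without precision.

Sect. 2 defines the query models and reviews earlier work. Sect. 3 states the results, and Sect. 4 applies them. Limitations are discussed in Sect. 5, and Sect. 6 concludes.

## 2 Background

Let $\mathcal Q=\{0,1\}^n$. We write $p(q)$ for the probability of the query assignment $q$, given the evidence and with nuisance variables summed out. Our results thus cover both the most probable explanation and marginal MAP. Logarithms are binary unless written $\ln$, and $x_+=\max\{x,0\}$.

Let $q^*$ be a mode, $p^*=p(q^*)$, $h=-\log p^*$ and $d=n-h$. A solver that returns $\hat q$, of probability $\hat p$, has *loss* $\log(p^*/\hat p)$. Its *regret* is the expected loss. It is *sound* if, on every pmf, $\hat p\ge(1-\varepsilon)p^*$ with probability at least $1-\delta$.

We compare three kinds of access. Each returns $\langle w,p\rangle=\sum_q w(q)p(q)$ for a weight function $w$ chosen by the solver.

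- A *linear query* allows any $w:\mathcal Q\to\mathbb C$.
- A *soft query* requires $w(q)=\prod_i w_i(q_i)$.
- A *hard query* further requires each $w_i$ to take values in $\{0,1\}$. It returns the probability of a subcube, that is, a marginal.

An oracle call of Shorvon et al. is one hard query. A sample, even conditional on a partial assignment, can be generated with $n+1$ hard queries.

Complex weights in soft queries are only a convenience. Write the vector of single-variable weights as $w'+\mathrm iw''$. The answer at $\mathbf 1+s(w'-\mathbf 1)+tw''$ is a polynomial of degree at most $n$ in each of $s$ and $t$. Its value at $(1,\mathrm i)$ can be interpolated from $(n+1)^2$ real points near the origin, where all weights are positive.

For minimax statements we fix the min-entropy to within one bit. For $1\le h\le n$, let $\mathcal P_h$ be the class of pmfs with $2^{-h}\le p^*\le2^{1-h}$, and keep $d=n-h$. Let
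$$R_m^{\rm lin}\le R_m^{\rm soft}\le R_m^{\rm hard}$$
be the minimax regrets over $\mathcal P_h$ with $m\ge1$ adaptive queries of each kind. In lower bounds, a solver is any measurable randomized procedure, defined on all sequences of answers. It may know $h$, and it may return an assignment it has never evaluated. Our algorithms do not know $h$.

**Tractable models.** A smooth, decomposable probabilistic circuit answers a soft query in one pass, by substituting the weights for its indicators (Darwiche, 2003). Soft queries are also tractable in bounded-treewidth graphical models, determinantal point processes (DPPs) and probabilistic generating circuits (Zhang et al., 2021). Broadrick et al. (2025) give a unified account, and show that soft evidence is strictly harder to process than hard evidence unless $\mathrm{FP}=\#\mathrm P$.

Existing MAP guarantees use further structure. Examples are real stability (Anari and Oveis Gharan, 2017) and rapid mixing of local walks (Anari and Vuong, 2022). Ebrahimi et al. (2017) round a random evaluation point, as we do, but lose a factor exponential in the number of blocks of variables. To our knowledge, no polynomial-time guarantee depending only on $p^*$ was known for the whole class of models above.

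**Heavy hitters.** The methods of Kushilevitz and Mansour (1993) and Charikar et al. (2002) find coordinates that carry a noticeable share of a vector's squared norm. A high-entropy pmf need not have any. Sketches for $\ell_2$ sampling (Monemizadeh and Woodruff, 2010) draw $q$ with probability roughly proportional to $p(q)^2$, which would serve our purpose. However, they use general linear queries, which a model cannot evaluate.

Estimating squared norms from random product weights does not work either. For the uniform pmf and random phases, the squared answer has mean $2^{-n}$ but is typically $2^{-2n\pm O(\sqrt n)}$. Our algorithm never estimates a norm.

## 3 Soft-Evidence PAC-MAP

We first establish the optimal rates, then show which resources they depend on. Proofs are collected in Appx. A.

### 3.1 Optimal rates

**Phase descent.** Let $f:\mathcal Q\to[0,\infty)$ be nonzero. For a prefix $u\in\{0,1\}^i$, define
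$$F_u(z)=\sum_{v\in\{0,1\}^{n-i}}f(uv)\,z_{i+1}^{v_1}\cdots z_n^{v_{n-i}}.$$
The empty prefix gives the generating polynomial $F$ of $f$. At a full assignment, $F_q=f(q)$. In between,
$$F_u=F_{u0}+z_{i+1}F_{u1}.\tag{1}$$
When $f=p$, each value $F_u(z)$ is a soft query.

> **Algorithm 1** Phase descent
>
> **Input:** Evaluation access to the polynomials $F_u$
> **Output:** Assignment $X$
>
> 1. Draw $z_1,\dots,z_n$ independently and uniformly from the unit circle. `// Drawn once`
> 2. Set $u$ to the empty prefix.
> 3. Repeat $n$ times: draw $b\in\{0,1\}$ with probability proportional to $|F_{ub}(z)|^2$, and set $u\gets ub$. `// Fair coin if both vanish`
> 4. Return $X=u$.

By (1), the procedure needs only $n+1$ evaluations.

**Lemma 1** (Phase descent). *Let $f^*=\max_qf(q)$ and $\mu=\sum_qf(q)$. The output of Alg. 1 satisfies*
$$\mathbb E\log\frac{f^*}{f(X)}\le\log\frac{\mu}{f^*}.$$
*In particular, $n+1$ soft queries achieve regret at most $h$ on every pmf.*

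The transition rule is that of the gate-by-gate sampler of Bravyi, Gosset and Liu (2022) for quantum circuits. If $z$ were drawn with density proportional to $|F(z)|^2$, their argument would give an exact sample from the normalized $f^2$. We cannot draw from that density, and the uniform start can be very far from it. The new observation is that the uniform start is good enough for optimization. Its performance is controlled by the geometric mean of $|F|$, known as the Mahler measure, which is at least the largest coefficient of $F$ (Mahler, 1962).

**Fixed budget.** Lemma 1 improves when the mode is confined to a region of small mass. We create such regions by cutting the lexicographic order at its quantiles. The cut points are a deterministic form of arithmetic sampling (Vilnis et al., 2023).

> **Algorithm 2** Stratified phase descent: $\pi_K$
>
> **Input:** Soft queries to $p$, integer $K\ge1$
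> **Output:** Solution $\hat q,\hat p$
>
> 1. Extend the empty prefix $n$ times, always to the child of greater mass. `// Baseline`
> 2. For $j=1,\dots,K$, find the first $q_j$ with $\sum_{q\le q_j}p(q)\ge j/K$. `// Pivots`
> 3. Set $I_1=\{q:q<q_1\}$ and $I_j=\{q:q_{j-1}<q<q_j\}$ for $j\ge2$. `// Cells`
> 4. For each $j$, run Alg. 1 on $f=p\,\mathbf 1_{I_j}$. Discard the run if $F(z)=0$.
> 5. Return the most probable assignment from lines 1, 2 and 4.

**Theorem 1** (Minimax regret).

*(a) $\pi_K$ makes at most $5nK$ soft queries. On every pmf with min-entropy $h$, its regret is at most $\min\{d,(h-\log K)_+\}$.*

*(b) For all $m\ge1$,*
$$R_m^{\rm lin}\ge\min\{d,\ h-\log m-3\log h\}-7.$$

*(c) Consequently, for $m\ge5n$, both $R_m^{\rm soft}$ and $R_m^{\rm lin}$ equal*
$$\min\{d,(h-\log m)_+\}\pm O(\log n).$$

Part (c) says that the queries a tractable model can answer are essentially as useful for MAP as arbitrary linear measurements of its $2^n$ probabilities. At $K\ge2^h$ the mode is a pivot. This endpoint recovers the known fact that prefix marginals give exact MAP in time polynomial in $1/p^*$ (de la Higuera and Oncina, 2014).

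The lower bound hides the mode in a Gaussian background, following the method used for adaptive sensing by Arias-Castro et al. (2013) and Price and Woodruff (2013). The flat background of Shorvon et al. would not do here, since $n$ exact marginals locate a needle in it.

**Fixed confidence.** If $\pi_K$ repeatedly fails to find a heavy assignment, that failure is evidence that $p^*$ is small. This gives a stopping rule.

**Theorem 2** (Certification). *Let $\varepsilon,\delta\in(0,1)$ and $\alpha=1-\varepsilon$.*

*(a) With probability at least $1-\delta$, the best of $\lceil(n+1)\ln\delta^{-1}\rceil$ independent runs of $\pi_K$ satisfies*
$$p^*\le\max\{\hat p,\sqrt{2\hat p/K}\}.$$

*(b) There is a sound solver that, with probability at least $1-\delta$, halts after $O\big(n^2\ln(2n/\delta)\,(1+\alpha2^h)\big)$ soft queries.*

*(c) Suppose $\alpha\ge4\cdot2^{-\min\{h,d\}}$. If a solver makes $m$ linear queries and achieves $\hat p\ge\alpha p^*$ with probability at least $1/2$ on every $p\in\mathcal P_h$, then $m\ge\alpha2^h/(1024h)$.*

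For constant $\varepsilon$, part (c) shows that the exponential rate $2^h$ of Shorvon et al. survives even arbitrary linear queries. For coarser guarantees, the cost falls in proportion to $1-\varepsilon$. The polynomial-time end of this tradeoff has a simple form.

**Corollary 2.1** (Square law). *With $O(n^2\ln(2/\delta))$ soft queries, one can find an assignment satisfying $\hat p\ge(p^*)^2$ with probability at least $1-\delta$. For each fixed $\gamma\in(0,1)$, achieving $\hat p\ge(p^*)^{2-\gamma}$ with probability $1/2$ on all pmfs requires $\Omega(2^{\gamma n/2}/n)$ linear queries.*

Thus $-\log\hat p$ lies between $h$ and $2h$. The parameter that governs the tractability of PAC-MAP can be estimated within a factor of two at polynomial cost, whatever its value.

### 3.2 Necessary resources

**Hard evidence.** Beam search, best-first search, Gibbs sampling, Hamming sweeps and tree search with sampled rollouts can all be implemented with hard queries. One might expect some adaptive choice of marginals to match Theorem 1. We show that none does.

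For $\sigma,\rho\in(0,1)$, set
$$a=\log\frac{1+\sigma}{2\sigma},\qquad b=\log\frac{1+\sqrt{1-\rho^2}}{\rho}.$$
For $\theta\in(0,1)$, define
$$\psi(\theta)=\sup\Big\{\sigma\log\frac2{1+\rho}\ :\ \frac a{a+b}>\theta\Big\}.$$
Taking $\sigma$ small shows that $\psi(\theta)>0$ for every $\theta<1$. Every pair $(\sigma,\rho)$ is admissible for small enough $\theta$, so $\psi(\theta)\to1$ as $\theta\to0$.

**Theorem 3** (Hard evidence). *Fix $\theta\in(0,1)$ and $c<\psi(\theta)$. There is a constant $C$ such that, for all large $n$, all $C\log n\le h\le n$ and all $m\le2^{\theta h}$,*
$$R_m^{\rm hard}\ge cn-h.$$
*The bound is witnessed by mixtures of $2^{O(h)}$ product distributions.*

Suppose $h/\log n\to\infty$. With $2^{o(h)}$ hard queries, regret is $d-o(n)$, which is the trivial bound to first order. If also $h=o(n)$, regret stays linear in $n$ at every budget $2^{\theta h}$ with $\theta<1$, while one phase descent has regret $o(n)$.

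The separation already occurs in small models. For every $k$, there is a family of polynomial-size, depth-two sum-product networks on which $n^k$ hard queries leave worst-case regret $0.99n$, and $n+1$ soft queries leave $O(\log n)$.

The construction hides the mode in two ways at once. On one set of coordinates, a point mass is traded against diffuse product distributions so that all low-order marginals are unchanged. This step uses Chebyshev extrapolation, as in approximate inclusion–exclusion (Linial and Nisan, 1990). On the remaining coordinates the perturbation is pinned to an address, so high-order queries almost always miss it.

**Randomness and precision.** Shorvon et al. argue that randomization deserves more attention in circuit inference. The next result supports that view. Although hard queries derandomize the $2^h$ rate, no deterministic black-box method makes any progress below it.

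**Theorem 4** (Randomness and precision).

*(a) If $2m+2\le2^h$, every deterministic solver making $m$ linear queries has loss exactly $d$ on some pmf with min-entropy $h$.*

*(b) Suppose each linear query may be answered with an adversarial error of at most $\eta\langle|w|,p\rangle$, where $0<\eta\le1$. Then the minimax regret over $\mathcal P_h$ is at least $\big(1-5m/(\eta2^h)\big)d$.*

By (b), about $h-\log m$ significant bits are necessary. For phase descent, $2h+O(\log n)$ bits suffice.

**Lemma 2** (Finite precision). *Let $f=p\,\mathbf 1_I$ have mass $\mu$, where $q^*\in I$. Suppose Alg. 1 receives each $F_{ub}(z)$ with additive error at most $\xi\le(p^*)^2/(200n^2)$. Then, with probability at least $1/(4(n+1))$, its output satisfies*
$$p(X)\ge\frac{(p^*)^2}{8(n+1)\mu}.$$

## 4 Applications

The comparisons in this section are between worst-case guarantees. We report no experiments.

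**Polynomial-time MAP.** Consider any model that answers rational soft queries exactly in polynomial time, including all those in Sect. 2. Run $\pi_K$ with $K=8(n+1)$. Round each phase to a rational point of the closed unit disc within distance $\xi/n$, where $\xi=4^{-n}/(200n^2)$. This changes each $F_u$ by at most $\xi$.

By Lemma 2, $O(n\ln(2/\delta))$ repetitions give $\hat p\ge(p^*)^2$ with probability at least $1-\delta$. The baseline gives $\hat p\ge2^{-n}$. We obtain a randomized polynomial-time algorithm for marginal MAP with approximation ratio
$$\min\{2^h,2^{n-h}\}\le2^{n/2}.$$
It requires no determinism, monotonicity or stability.

For this class of models, regret must be linear in $h$ even when the solver can read the model. Ohsaka (2022, Thm. 2.2) proves that unconstrained MAP for DPPs on $n$ items is NP-hard to approximate within $2^{\beta n}$, for an absolute constant $\beta>0$. Since $h\le n$, Markov's inequality shows that polynomial-time regret $\beta h/2$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

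**Warm starts.** The inequality in Theorem 2(a) remains true if $\hat p$ is replaced by the larger probability of a heuristic solution. It therefore certifies that solution to within a ratio $\min\{1,\sqrt{K\hat p/2}\}$. With $M$ samples and constant $\delta$, the budget solver of Shorvon et al. certifies a ratio of order $M\hat p$. When the budget is far below $1/\hat p$, the certified gap in bits is halved, up to $O(\log n)$.

**Scale.** Their largest benchmark has $n=250$ query variables and a cap of $2.5\times10^6$ samples. Suppose $h=40$. The worst-case regret of purely random search at that cap is about $210$ bits. One phase descent makes $251$ evaluations and has regret at most $40$ bits. The full budget allows $K=2000$, which gives less than $30$ bits.

## 5 Discussion

Our results have three main limitations.

First, the query lower bounds concern black-box access, and particular architectures can do better. Structured-decomposable circuits, for instance, have tractable powers $p^k$ for fixed $k$ (Vergari et al., 2021), and sampling from these gives regret at most $h/(k-1)$. We do not know whether improving the exponent in Corollary 2.1 is NP-hard for general generating circuits.

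Second, Theorem 1 leaves a gap of $O(\log n)$ bits, which corresponds to a polynomial factor in the budget. This matters when $h$ is small, and ordinary sampling may then be faster.

Third, we do not claim that $\psi$ is the exact tradeoff for hard evidence. For $\log n\ll h\ll n$, Theorem 3 gives the right order of regret at every $\theta<1$. It gives the right leading constant only as $\theta\to0$.

## 6 Conclusion

The all-or-nothing regret of sampling-based MAP can be avoided without changing the model. Soft evidence gives regret at most $h$ after $n+1$ evaluations, and one bit less for each doubling of the budget. Up to logarithmic terms, no sequence of linear measurements improves on this. Without soft evidence, randomness or precision, regret at small budgets returns to essentially its trivial value. Natural next steps are to test phase descent on learned models and to find the exact tradeoff for marginals.

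## A: Proofs

Write $[u]$ for the cylinder of assignments extending the prefix $u$, $U$ for the uniform pmf on $\mathcal Q$, and $e_x$ for the point mass at $x$. Integrals over phases use the uniform probability measure.

### Lemma 1 (Phase descent)

**Proof.** We bound the geometric mean of $|F|$, establish an identity linking $F$ to the output, and combine the two.

**Geometric mean.** Jensen's formula gives
$$\int\log|A+\zeta B|\,d\zeta=\log\max\{|A|,|B|\}\qquad(A,B\in\mathbb C).$$
In (1), neither $F_{u0}$ nor $F_{u1}$ depends on $z_{i+1}$. Hence $\mathbb E\log|F_u|\ge\mathbb E\log|F_{ub}|$ for both values of $b$. These expectations are well defined because $|F_u|\le\mu$. Following the prefixes of a maximizer of $f$ gives Mahler's inequality,
$$\mathbb E\log|F|\ge\log f^*.\tag{2}$$
In particular, $F(z)\ne0$ almost surely. By (1), a node with nonzero value has a child with nonzero value. So the descent visits only such nodes, and $f(X)>0$ almost surely.

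**Transport identity.** For a prefix $u$ of length $i<n$, put
$$r_u^2=|F_{u0}|^2+|F_{u1}|^2.$$
Let $\kappa_{ub}$ be the probability of moving from $u$ to $ub$, so that $\kappa_{ub}r_u^2=|F_{ub}|^2$. Both $r_u$ and $\kappa_{ub}$ depend only on $z_{i+2},\dots,z_n$. Let $\omega_u(z)$ be the probability, given $z$, that the descent visits $u$. We claim that for every $u$ of length $i\le n$,
$$\int|F|^2\,\omega_u\,dz_1\cdots dz_i=|F_u|^2.\tag{3}$$
This holds for the empty prefix. If it holds for $u$, then $\omega_{ub}=\omega_u\kappa_{ub}$ gives
$$\int|F|^2\omega_{ub}\,dz_1\cdots dz_{i+1}
=\kappa_{ub}\int|F_{u0}+z_{i+1}F_{u1}|^2\,dz_{i+1}
=\kappa_{ub}r_u^2=|F_{ub}|^2.$$
This proves (3). At the leaves it reads $\mathbb E\big[|F|^2\mathbf 1\{X=q\}\big]=f(q)^2$. Dividing by $f(q)$ and summing over the support of $f$,
$$\mathbb E\,\frac{|F(z)|^2}{f(X)}=\mu.\tag{4}$$

**Combining.** By (4) and concavity of the logarithm,
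$$2\,\mathbb E\log|F|-\mathbb E\log f(X)\le\log\mu.$$
With (2), this gives $\mathbb E\log f(X)\ge2\log f^*-\log\mu$, which is the claim. $\Box$

### Lemma 3 (Noisy haystack)

The lower bounds in Theorems 1 and 2 share the following construction.

*Let $h\ge1$, and let $N$ be an integer with $2^{h+1}\le N\le\min\{2^n,4^h\}$. There is a prior on $\mathcal P_h$ with two properties. Every pmf in its support has a unique mode, and all its other atoms have mass below $2/N$. Under the prior, any solver making $m$ linear queries returns the mode with probability at most*
$$2/N+4\cdot2^{-h}\sqrt{mhN}.$$

**Proof.** We define the prior and compare its transcripts with those of a background containing no mode.

**Construction.** Fix $S\subseteq\mathcal Q$ with $|S|=N$, and let $V$ be the space of vectors in $\mathbb R^S$ with sum zero. Put
$$s=2^{-h},\qquad\tau^2=2\ln(2N^2)\le7h,\qquad\lambda=\frac1{2\tau N}.$$
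Draw $x$ uniformly from $S$ and, independently, a standard Gaussian vector $g$ in $V$. Define, on $S$,
$$p_{x,g}=\frac{1-s}N\mathbf 1+se_x+\lambda g,$$
and set it to zero elsewhere. Its entries sum to one.

Each coordinate of $g$ has variance at most one. So the event $G=\{\|g\|_\infty\le\tau\}$ fails with probability at most $2Ne^{-\tau^2/2}=1/N$. On $G$, every entry other than $x$ lies in $[0,3/(2N)]$, because $s\le1/2$. The entry at $x$ lies in $[s,2s]$, because $2/N\le s$. The prior is the law of $p_{x,g}$ given $G$.

**Information bound.** First omit the conditioning on $G$, and fix the solver's coins. Write
$$p_{x,g}=\frac{\mathbf 1}N+\lambda(g+v_x),\qquad v_x=\frac s\lambda\Big(e_x-\frac{\mathbf 1}N\Big)\in V.$$
Let $P_x$ be the law of the transcript given $x$. Let $P_0$ be its law when $v_x$ is replaced by zero.

A complex query amounts to two real ones. We may subtract the known contribution of $\mathbf 1/N$, project each query onto $V$, and orthonormalize it against its predecessors. The solver then observes $2m$ numbers $Y_t=\langle u_t,g+v_x\rangle$. Here $u_t\in V$ is determined by the earlier observations, is orthogonal to the earlier $u$'s, and has norm one or zero.

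By rotation invariance, when $u_t\neq0$ the conditional law of $Y_t$ given the past is normal with variance one. Its mean is $0$ under $P_0$ and $\langle u_t,v_x\rangle=(s/\lambda)u_t(x)$ under $P_x$. The chain rule for relative entropy, in nats, gives
$$\frac1N\sum_{x\in S}\mathrm{KL}(P_0\|P_x)
=\frac{s^2}{2\lambda^2N}\,\mathbb E_0\sum_{t=1}^{2m}\|u_t\|^2
\le4ms^2\tau^2N.$$
By Pinsker's inequality and concavity, the average total variation distance between $P_0$ and $P_x$ is at most
$$\sqrt{2ms^2\tau^2N}\le4s\sqrt{mhN}.$$

Under $P_0$ the output does not depend on $x$, so it equals $x$ with probability at most $1/N$. Conditioning on $G$ changes any probability by at most $1/N$. Adding these three terms and averaging over the coins proves the lemma. $\Box$

### Theorem 1 (Minimax regret)

**Proof.** We count queries, then bound the regret from each side.

**Query count.** The baseline uses $n$ hard queries and has mass at least $2^{-n}$. Each pivot is found by binary search with $n$ hard queries. These searches also reveal the probabilities of the assignments they find.

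A cell $I_j$ is a lexicographic interval, so it is the disjoint union of at most $2n$ maximal cylinders $[v]$. For $f=p\,\mathbf 1_{I_j}$, each corresponding value $F_v(z)$ is one soft query. If $[u]\not\subseteq I_j$, then $[u]\cap I_j$ is a union of these cylinders, and $F_u(z)$ is a known linear combination of their values. The descent therefore needs no further query until it enters a cylinder contained in $I_j$. From there, (1) lets it proceed with one query per step. Unless the run is discarded, the value at the final leaf is $p(X)$.

Each cell thus costs at most $3n$ queries. The total is at most $n+nK+3nK\le5nK$.

**Upper bound.** The baseline ensures that the loss never exceeds $d$. Assignments after $q_K$ have probability zero, so $q^*$ is a pivot or lies in a cell. If it is a pivot, the loss is zero.

Suppose $q^*\in I_j$. The mass preceding $I_j$ is at least $(j-1)/K$, and the cumulative mass at its last element is below $j/K$. So $I_j$ has mass $\mu<1/K$. By Lemma 1, the descent in this cell has expected loss at most
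$$\log(\mu/p^*)<h-\log K.$$
The returned assignment is at least as probable. This proves (a).

**Lower bound.** Let $\Lambda=\min\{d,h-\log m-3\log h\}$. We may assume $\Lambda>7$. Take $N=\lfloor2^{h+\Lambda}\rfloor$, so that
$$2^{h+\Lambda-1}\le N\le\min\{2^n,\ 4^h/(mh^3)\}.$$
By Lemma 3, the solver finds the mode with probability at most $2^{-h}+4/h\le5/h$. Otherwise its loss is at least $\log(2^{-h}N/2)\ge\Lambda-2$. Since $\Lambda\le h$, its regret under the prior is at least
$$(1-5/h)(\Lambda-2)\ge\Lambda-7.$$
This proves (b).

For (c), take $K=\lfloor m/(5n)\rfloor\ge m/(10n)$. Members of $\mathcal P_h$ have min-entropy in $[h-1,h]$, so (a) gives
$$R_m^{\rm soft}\le\min\big\{d+1,\ (h-\log m+\log(10n))_+\big\}.$$
Combine this with (b) and the nonnegativity of regret. $\Box$

### Theorem 2 (Certification)

**Proof.** We prove the certificate first and derive the stopping rule from it.

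**Certificate.** The inequality in (a) is equivalent to
$$\hat p\ge\min\{p^*,\ K(p^*)^2/2\}.\tag{5}$$
If $K\ge2^h$, Theorem 1(a) gives $\hat p=p^*$ almost surely. Otherwise let $D=h-\log K\in(0,n]$. The loss of one run is nonnegative with mean at most $D$. By Markov's inequality, it exceeds $D+1$ with probability at most
$$\frac D{D+1}\le1-\frac1{n+1}.$$
A loss of at most $D+1$ implies (5). The probability that all runs fail is at most $\delta$.

**Soundness.** For $K=1,2,4,\dots$, apply (a) with failure probability $\delta/(n+2)$, retaining the best assignment so far. Stop as soon as
$$K\hat p\ge2\alpha^2.$$
Since $\hat p\ge2^{-n}$, there are at most $n+2$ stages. With probability at least $1-\delta$, (5) holds at all of them. On this event, when the solver stops, either $\hat p=p^*$ or
$$\hat p^2\ge\hat p\,K(p^*)^2/2\ge\alpha^2(p^*)^2.$$
In both cases $\hat p\ge\alpha p^*$.

**Upper bound.** On the same event, any stage with $Kp^*\ge2\alpha$ has
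$$K\hat p\ge\min\{Kp^*,(Kp^*)^2/2\}\ge2\alpha^2.$$
So the last stage has $K\le\max\{1,4\alpha2^h\}$. A stage costs $O(n^2K\ln(2n/\delta))$ queries. Summing the geometric series proves (b).

**Lower bound.** Take $N=\lceil2^{h+1}/\alpha\rceil\le2^{h+2}/\alpha$. The hypothesis on $\alpha$ gives $N\le\min\{2^n,4^h\}$ and $h>2$. Under the prior of Lemma 3, every atom other than the mode has mass below $2/N\le\alpha p^*$. The solver must therefore return the mode with probability at least $1/2$. As $2/N\le1/4$, we obtain $4\cdot2^{-h}\sqrt{mhN}\ge1/4$. Hence
$$m\ge\frac{4^h}{256hN}\ge\frac{\alpha2^h}{1024h}.\qquad\Box$$

### Corollary 2.1 (Square law)

**Proof.** The upper bound is (5) with $K=2$. For the lower bound, take $h=n/2$ and $\alpha=2^{-(1-\gamma)h}$. On $\mathcal P_h$ we have $(p^*)^{2-\gamma}\ge\alpha p^*$. For $n\ge4/\gamma$, Theorem 2(c) applies and gives $m\ge2^{\gamma n/2}/(512n)$. $\Box$

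### Theorem 3 (Hard evidence)

**Proof.** Choose $\sigma,\rho$ with $a/(a+b)>\theta$ and $c':=\sigma\log\frac2{1+\rho}>c$. Set
$$\ell=\Big\lfloor\frac{h-\log(2n)}{a+b}\Big\rfloor,\qquad
J=\lceil n2^{a\ell}\rceil,\qquad
\beta=\Big(\frac{1+\rho}2\Big)^{\sigma n-\sqrt n}.$$
We have $a\ell=\frac a{a+b}h-O(\log n)$. Thus, for a sufficiently large constant $C$ and all large $n$,
$$\ell\ge1,\qquad J\le\tfrac32n2^{a\ell},\qquad J2^{b\ell}\le2^h,\qquad5(m+1)2^{-a\ell}\le1/n.\tag{6}$$
Also $\log(1/\beta)=c'n-O(\sqrt n)$. The claim is trivial unless $h<cn$, so we may assume $\beta<2^{-h}$.

**Extrapolation.** Let $t_k=\rho\cos(k\pi/\ell)$ for $k=0,\dots,\ell$, and let
$$c_k=\prod_{j\ne k}\frac{1-t_j}{t_k-t_j}.$$
By Lagrange interpolation, every polynomial $\phi$ of degree at most $\ell$ satisfies
$$\phi(1)=\sum_kc_k\phi(t_k).\tag{7}$$
Taking $\phi=1$ gives $\sum_kc_k=1$. Since $1>t_0>\dots>t_\ell$, the sign of $c_k$ is $(-1)^k$. The Chebyshev polynomial $T_\ell$ satisfies $T_\ell(t_k/\rho)=(-1)^k$, so (7) also gives
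$$\sum_k|c_k|=T_\ell(1/\rho)\le\Big(\frac{1+\sqrt{1-\rho^2}}\rho\Big)^\ell=2^{b\ell}.$$
Put $Z=\sum_k(c_k)_+=1+\sum_k(-c_k)_+$. Then $Z\le2^{b\ell}$, so $1/(JZ)\ge2^{-h}$ by (6).

**One plant.** A *plant* is a pair $(y,B)$ with $y\in\mathcal Q$, $B\subseteq\{1,\dots,n\}$ and $|B|\ge\sigma n-\sqrt n$. For $t\in[-1,1]$, let $\nu_t$ be the following product pmf. Each coordinate outside $B$ equals $y_i$, and each coordinate in $B$ equals $y_i$ with probability $(1+t)/2$. Then $\nu_1=e_y$. For $|t|\le\rho$, every atom of $\nu_t$ has mass at most $\beta$.

Define two pmfs,
$$\nu^{\rm off}=\frac1Z\sum_k(c_k)_+\nu_{t_k},\qquad
\nu^{\rm on}=\frac1Z\Big(\nu_1+\sum_k(-c_k)_+\nu_{t_k}\Big).$$
All their atoms have mass at most $\beta$, except that $\nu^{\rm on}(y)\ge1/Z>\beta$.

Say that a subcube $A$ *exposes* the plant if both of the following hold:

- $A$ agrees with $y$ on every coordinate outside $B$ that it fixes.
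- $A$ fixes more than $\ell$ coordinates of $B$.

If the first condition fails, then $\nu_t(A)=0$ for all $t$. If the second fails, then $\nu_t(A)$ is a polynomial in $t$ of degree at most $\ell$. In either case, (7) gives
$$\nu^{\rm on}(A)-\nu^{\rm off}(A)=\frac1Z\Big(\nu_1(A)-\sum_kc_k\nu_{t_k}(A)\Big)=0.\tag{8}$$
Since $\nu^{\rm on}(y)\neq\nu^{\rm off}(y)$, the singleton $\{y\}$ exposes the plant.

**Many plants.** We claim that there are $J$ plants such that every subcube exposes fewer than $5n$ of them.

Draw $y$ uniformly, and put each coordinate in $B$ independently with probability $\sigma$. Fix a subcube $A$ and inspect its fixed coordinates in order. Independently, each is in $B$ with probability $\sigma$, and is outside $B$ and in conflict with $y$ with probability $(1-\sigma)/2$. Exposure requires at least $\ell$ outcomes of the first kind before any of the second. This has probability at most
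$$\Big(\frac\sigma{\sigma+(1-\sigma)/2}\Big)^\ell=2^{-a\ell}.$$
By Chebyshev's inequality, $|B|\ge\sigma n-\sqrt n$ with probability at least $3/4$. Conditional on this event we have a random plant, which $A$ exposes with probability at most $\frac432^{-a\ell}$.

Draw $J$ such plants independently, and let $W$ count those exposed by $A$. By (6), $\mathbb EW\le2n$. Hence $\mathbb E2^W\le e^{2n}$, and
$$\Pr(W\ge5n)\le(e^2/32)^n<3^{-n}.$$
A union bound over the $3^n$ subcubes proves the claim. Fix such plants, indexed by $j=1,\dots,J$.

**Instances.** Define
$$p_0=\frac1J\sum_{j=1}^J\nu_j^{\rm off},\qquad
p_j=p_0+\frac{\lambda_j}J\big(\nu_j^{\rm on}-\nu_j^{\rm off}\big).$$
For any $\lambda_j\in[0,1]$, $p_j$ is a pmf, and all its atoms other than $y_j$ have mass at most $\beta$. The mass at $y_j$ is at most $\beta<2^{-h}$ when $\lambda_j=0$. It is at least $1/(JZ)\ge2^{-h}$ when $\lambda_j=1$. Choose $\lambda_j$ so that this mass equals $2^{-h}$. Then $p_j$ has min-entropy exactly $h$, and it is a mixture of at most $J(\ell+1)+1=2^{O(h)}$ product distributions.

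**Lower bound.** Fix the solver's coins and run it on $p_0$. Regard its output as a singleton subcube. Its queries and output together expose fewer than $5n(m+1)$ plants. By (6), this is at most a $1/n$ fraction of all plants.

For every other $j$, (8) shows that the run on $p_j$ is identical to the run on $p_0$. Its output is not $y_j$, since $\{y_j\}$ exposes plant $j$. The loss is therefore at least $\log(2^{-h}/\beta)$. Averaging over $j$ and the coins,
$$R_m^{\rm hard}\ge(1-1/n)\big(c'n-O(\sqrt n)-h\big)\ge cn-h$$
for all large $n$. $\Box$

### Theorem 4 (Randomness and precision)

**Proof.** In both parts, the solver receives the answers it would receive on $U$.

**Deterministic solvers.** Run the solver on $U$. Let $w_1,\dots,w_m$ be its queries and $\hat q$ its output. Consider the polytope of vectors $p\ge0$ satisfying
$$\sum_qp(q)=1,\qquad p(\hat q)=2^{-n},\qquad\langle w_t,p\rangle=\langle w_t,U\rangle\quad(t\le m).$$
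It contains $U$ and is defined by at most $2m+2$ real equations. Any vertex therefore has at most $2m+2$ nonzero entries, and so has an entry of at least $2^{-h}$.

Along the segment from $U$ to this vertex, the largest entry varies continuously, starting from $2^{-n}$. At some point it equals $2^{-h}$. On that pmf the solver again returns $\hat q$, and its loss is $n-h$.

**Approximate answers.** Let $s=2^{-h}$ and $p_x=(1-s)U+se_x\in\mathcal P_h$, with $x$ uniform on $\mathcal Q$. Any output other than $x$ has loss at least $d$. The adversary answers $\langle w,U\rangle$ whenever this is permitted.

Fix the solver's coins, and consider a nonzero query $w$ in its run on $U$. The error needed on $p_x$ is $s|w(x)-\langle w,U\rangle|$, whose mean over $x$ is at most $2s\langle|w|,U\rangle$. The error permitted is
$$\eta\langle|w|,p_x\rangle\ge\tfrac\eta2\langle|w|,U\rangle.$$
By Markov's inequality, the answer is forbidden for at most a $4s/\eta$ fraction of the $x$.

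So, except with probability $4ms/\eta+2^{-n}\le5ms/\eta$, the run on $p_x$ equals the run on $U$ and does not return $x$. Averaging over the coins proves (b). $\Box$

### Lemma 2 (Finite precision)

**Proof.** We find a good event for the exact descent, then couple the exact and approximate descents. Put $L=n+1$ and $E=\{|F(z)|\ge p^*/2\}$.

**Exact descent.** The variable $\log(1/|F|)$ is nonnegative and, by (2), has mean at most $h$. Markov's inequality gives $\Pr(E)\ge1/(h+1)\ge1/L$. By (4),
$$\Pr\big(|F|^2/f(X)>2L\mu\big)\le1/(2L).$$
Hence, with probability at least $1/(2L)$, the event $E$ holds and $f(X)\ge(p^*)^2/(8L\mu)$.

**Coupling.** For nonzero vectors $v,v'$, the corresponding unit vectors are at distance at most $2\|v-v'\|/\|v\|$. At a node $u$ with $r_u>0$, the exact and approximate transition probabilities therefore differ by at most $4\sqrt2\,\xi/r_u\le6\xi/r_u$. If both approximate values vanish, then $r_u\le\sqrt2\,\xi$ and this bound is trivial.

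Couple the two descents optimally at each step, using the same $z$. On $E$, the exact descent visits only internal nodes with $r_u>0$. Moreover, $\mathbf 1_E\le4|F|^2/(p^*)^2$. The probability that $E$ holds and the descents separate is thus at most
$$\frac{24\xi}{(p^*)^2}\sum_{|u|<n}\mathbb E\Big[\frac{|F|^2\omega_u}{r_u}\mathbf 1\{r_u>0\}\Big]
=\frac{24\xi}{(p^*)^2}\sum_{|u|<n}\mathbb E\,r_u.$$
The equality follows by applying (3) and then integrating over $z_{|u|+1}$.

Now $r_u\le\sum_{q\in[u]}f(q)$, so each of the $n$ levels contributes at most $1$ to the sum. The bound is therefore at most $24n\xi/(p^*)^2\le1/(4L)$. Subtracting this from $1/(2L)$ completes the proof. $\Box$
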